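\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bu}{\mathbf u}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bGa}{\boldsymbol\Gamma}
\newcommand{\E}{\mathrm E}\newcommand{\PP}{\mathrm P}
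\newcommand{\cD}{\mathcal D}\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}
\newcommand{\st}{\mathsf t}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The price of liberating the dimension: Sharp H\"older thresholds for linear spectral statistics when $p/n\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin's harmonic central limit theorem describes linear spectral statistics of sample covariance matrices at every ratio of the dimension $p$ to the sample size $n$, for analytic test functions. We determine how far analyticity can be relaxed in the H\"older scale $C^s$, $1<s<2$, when $p\to\infty$ and $p/n\to0$. Under the assumptions of that theorem (independent components, a fourth-moment Lindeberg condition, a general population), it extends to $C^s$ if and only if $s>3/2$ or $p=o(n^{s-1})$. In every other case we construct one fixed test function for which it fails with real Gaussian data. For that function, no centering computed from the population and the first four moments works for all admissible arrays. If $p\asymp n^a$ with $0<a<1$, the threshold is thus $1+\min(a,1/2)$. For complex Gaussian data it is instead $1+\min(a,1-a)$, which is not monotone in the dimension. The condition $s>3/2$ is sufficient at all ratios.
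\end{abstract}

\noindent\textbf{Keywords:} sample covariance matrix; central limit theorem; linear spectral statistics; H\"older regularity; M-P law.

\section{Introduction and motivation}

Many procedures in high-dimensional statistics sum a test function over the eigenvalues of a sample covariance matrix. A data set has one dimension and one sample size, and does not reveal which asymptotic regime it belongs to. Limit theorems that hold in all regimes are therefore valuable, and it is natural to ask what such generality costs.

Let $\bX_n=\bGa_n\bY_n=(\bx_1,\dots,\bx_n)$, where $\bY_n=(y_{jk})=(\by_1,\dots,\by_n)$ is a $p\times n$ matrix with independent standardized entries. Write $\bSig_n=\bGa_n\bGa_n^*$, and let $H_n$ be the empirical spectral distribution (ESD) of $\bSig_n/\|\bSig_n\|$. Yin \cite{Yin} studies
\[
\bS_n=\frac{\bX_n\bX_n^*}{\nu_{np}\|\bSig_n\|},\qquad \nu_{np}=(\sqrt p+\sqrt n)^2 .
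\]
Its ESD is approximated by a law $F_n$ on $[0,1]$, the Marchenko--Pastur (M-P) law with parameters $(p/n,H_n)$ rescaled by $n/\nu_{np}$. The normalized linear spectral statistic (LSS) is\footnote{This is the normalization of the process $M_n(z)$ in the proof in \cite{Yin}, and of the applications there.}
\begin{equation}\label{X}
X_n(f)=\frac{\nu_{np}}{\sqrt{pn}}\Big(\tr f(\bS_n)-p\int f\,dF_n\Big).
\end{equation}
The harmonic central limit theorem (CLT) of \cite{Yin} gives a Gaussian limit for $X_n(f)$ in the large $n$ scenario $p/n\to0$, the comparable scenario $p/n\to c\in(0,\infty)$, and the large $p$ scenario $p/n\to\infty$. It requires $f$ to be analytic.

In the comparable scenario, the analytic CLT of Bai and Silverstein \cite{BS04} has long been extended to rougher functions. For general populations, Najim and Yao \cite{NY} treat the fluctuation for $f\in C^3$ and the bias for $f\in C^{18}$. Li, Schnelli and Xu \cite{LSX} reach mesoscopic scales under regularity assumptions on the limiting law. For white and Wigner matrices, Shcherbina \cite{Shch} needs Sobolev regularity above $3/2$. For Wigner matrices with light tails that exponent has since been lowered \cite{SW,LS}. Results for extreme ratios include \cite{Bao,CP,QLY,DW}, where the spectrum is magnified around a single point. Koltchinskii \cite{Kol} treats Gaussian data with a general population, for functions with a Lipschitz derivative. We know of no earlier result that identifies the smoothness needed when $p/n\to0$ and the population is general.

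In that scenario the limit in \cite{Yin} has mean zero, and its variance is continuous in the $C^1$ norm of $f$. One might therefore expect one derivative, or slightly more, to be enough. We show that it is not. For $1<s<2$ and $p\asymp n^a$ with $0<a<1$, the answer is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Data & The CLT holds on $C^s$ for all populations iff\\ \hline
all arrays allowed in \cite{Yin} & $s>1+\min(a,1/2)$\\
real Gaussian & $s>1+\min(a,1/2)$\\
complex Gaussian & $s>1+\min(a,1-a)$\\ \hline
\end{tabular}
\end{center}
For the first two rows we give an exact criterion for every sequence with $p\to\infty$ and $p/n\to0$.

The heuristic behind the examples is simple. A population eigenvalue of multiplicity $m$ produces a sample cluster of width about $\sqrt{m/n}$. All $p$ eigenvalues can thus be placed in separated clusters at a spacing $h\approx\max(p/n,n^{-1/2})$. Each cluster has its own bias, from which a $C^s$ function can collect an amount $h^s$. The biases add up, while the random fluctuation remains of order $\sqrt{p/n}$. For complex Gaussian data the leading bias of a cluster vanishes. A simple eigenvalue still contributes, because it fluctuates like a normal variable and the M-P law replaces it by a semicircle.

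Our proofs interpolate between the resolvent and its deterministic equivalent, one observation at a time. This is a discrete method of characteristics, see \cite{vSW,MM}; Cheng and Montanari \cite{CM} use a closely related interpolation on the negative real axis. Integrating resolvent bounds along horizontal lines is an idea of \cite{Shch}. Our estimates require no regularity of the M-P law. This is essential, because the extremal populations have an unbounded number of clusters.

Section \ref{main} states the results and Section \ref{appl} applies them to a test. The proofs occupy Section \ref{proofs}, which is followed by auxiliary lemmas and a discussion. Three technical proofs are placed in the Appendix.

\section{Main results}\label{main}

We normalize $\|\bSig_n\|=1$, which does not change $X_n$. The assumptions of \cite{Yin} are these.
\begin{itemize}
\item[(A)] For each $n$ the $y_{jk}$ are independent, with mean $0$ and variance $1$. They are all real ($\alpha_y=1$), or all complex with $\E y_{jk}^2=0$ ($\alpha_y=0$). Moreover $\E|y_{jk}|^4=2+\alpha_y+\Delta_y$, and $(pn)^{-1}\sum_{jk}\E|y_{jk}|^4I(|y_{jk}|\ge\delta(pn)^{1/4})\to0$ for each $\delta>0$.
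\item[(B)] The $p\times p$ matrix $\bGa_n$ is real if the entries are, and $H_n\to H\ne\delta_0$. The two limits of traces of Hadamard products in \cite[Section 2.2]{Yin} exist; this is automatic for diagonal $\bGa_n$.
\item[(C)] $p=p_n\to\infty$, and $p/n$ has a limit in $[0,\infty]$.
\end{itemize}
We use only the following part of \cite[Theorem 3]{Yin}, and only to identify limit laws. \emph{Under (A)--(C), for each real polynomial $f$, $X_n(f)$ converges in law to a possibly degenerate Gaussian variable, which is centered if $p/n\to0$ or $\infty$. If $p/n\to0$ and $\Delta_y=0$, its variance is $(1+\alpha_y)\int t^2f'(t)^2dH(t)$.}

For $1<s<2$, let $C^s$ consist of the real functions on $\mathbb R$ with
\[
\|f\|_s=\|f\|_\infty+\|f'\|_\infty+\sup_{t\ne t'}\frac{|f'(t)-f'(t')|}{|t-t'|^{s-1}}<\infty ,
\]
and let $C^s_L$ consist of those supported in $[-L,L]$, $L\geq1$. We say that \emph{the harmonic CLT holds on $C^s$} if the statement in italics holds for all $f\in C^s$. Joint convergence then follows by linearity.

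\subsection{A harmonic CLT for H\"older test functions}

\begin{thm}\label{upper}
Let $1<s'<s<2$. Suppose that the $y_{jk}$ are independent and standardized, with $\E|y_{jk}|^4\le\kappa$. With $C$ depending only on $\kappa,s,s',L$, the following hold.
\begin{enumerate}
\item[(i)] If $s>3/2$, then $\E\sup\{|X_n(f)|:f\in C^s_L,\ \|f\|_s\le1\}\le C$ for all $p$, $n$ and $\bGa_n$.
\item[(ii)] If $p\le\sqrt n$, then $\E|X_n(f)|\le C\|f\|_{s'}+C(p/n^{s-1})^{1/2}\|f\|_s$ for $f\in C_L^s$.
\item[(iii)] Under (A)--(C), the harmonic CLT holds on $C^s$ if $s>3/2$ or $p=o(n^{s-1})$.
\end{enumerate}
\end{thm}

\subsection{A matching lower bound}

\begin{thm}\label{lower}
Let $1<s\le3/2$, $p\to\infty$ and $p/n\to0$. Put
\[
\delta_n=\min\big\{(n/p)^{3/2-s},\ (p/n^{s-1})^{1/2}\big\},
\]
and let $\mathbb N_0$ be an infinite set of indices on which $\inf\delta_n>0$. Such a set exists exactly when $p\ne o(n^{s-1})$. For each $\varepsilon>0$ there are diagonal matrices $\bGa_n$ satisfying (B), a function $f\in C^s$ with $\|f'\|_\infty\le\varepsilon$, and a real triangular array $\bY_n'$ satisfying (A) with moments $0,1,0,3$, such that for infinitely many $n\in\mathbb N_0$,
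\[
\PP\big(X_n(f)\ge\delta_n\big)\ge0.9,\qquad \PP\big(X_n'(f)\le-\delta_n\big)\ge0.9 .
\]
Here $X_n$ is computed from real standard Gaussian entries and $X'_n$ from $\bY'_n$.
\end{thm}

\begin{remark}
No deterministic sequence $c_n$ makes both $X_n(f)-c_n$ and $X'_n(f)-c_n$ converge to centered Gaussian laws. Indeed, one of $c_n\le0$ and $c_n\geq0$ holds for infinitely many of the above $n$. Hence the failure is not repaired by any mean correction that depends only on $f$, the population and the first four moments. If $\delta_n\to\infty$ on $\mathbb N_0$, no such correction even makes both sequences tight.
\end{remark}

\subsection{Complex Gaussian data}

For complex Gaussian entries the mean correction of \cite{Yin} vanishes identically. The CLT still fails in a window of dimensions around $\sqrt n$, but it returns beyond that window.

\begin{thm}\label{complex}
Let the $y_{jk}$ be standard complex Gaussian, $1<s\le3/2$, $p\to\infty$ and $p/n\to0$.
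\begin{enumerate}
\item[(i)] Under (B), the harmonic CLT holds on $C^s$ if $p=o(n^{s-1})$ or $n^{2-s}\log^{10}n=o(p)$.
\item[(ii)] Put $\tilde\delta_n=\min\{p/n^{s-1},\,n^{2-s}/p\}^{1/2}$, and suppose that $\inf\tilde\delta_n>0$ on an infinite set $\mathbb N_0$. Then there are diagonal $\bGa_n$ satisfying (B) and $f\in C^s$ with $\PP(X_n(f)\ge\tilde\delta_n)\ge0.9$ for infinitely many $n\in\mathbb N_0$.
\end{enumerate}
\end{thm}

Substituting $p\asymp n^a$ in these three theorems gives the table in the introduction, including failure at the thresholds. Theorems \ref{upper} and \ref{lower} also give the exact range of the theorem of \cite{Yin} as a whole.

\begin{cor}
Let $1<s<2$. The harmonic CLT holds on $C^s$ for every model satisfying (A)--(C) if and only if $s>3/2$.
\end{cor}

\section{Statistical application: Test for a given covariance matrix}\label{appl}

Consider centered real Gaussian observations and the hypothesis $\bSig_n=\bSig_{0n}$, where $\|\bSig_{0n}\|=1$ and the ESD $H_n$ of $\bSig_{0n}$ tends to $H\ne\delta_0$. Compute $X_n(f)$ under this hypothesis. For $f$ with $\int t^2f'(t)^2dH>0$, the test of nominal level $\alpha\in(0,1/2)$ rejects when
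\[
|X_n(f)|>z_{\alpha/2}\Big(2\int t^2f'(t)^2dH_n(t)\Big)^{1/2},
\]
where $z_{\alpha/2}$ is the upper normal quantile.

\begin{thm}
Let $1<s<2$, $p\to\infty$ and $p/n\to0$. If $s>3/2$ or $p=o(n^{s-1})$, the size of the test tends to $\alpha$ for all such $\bSig_{0n}$ and $f\in C^s$. Otherwise, for some such $\bSig_{0n}$ and $f\in C^s$, the size exceeds $0.8$ infinitely often.
\end{thm}

\begin{proof}
By rotation invariance we may take $\bGa_n$ diagonal, so the first claim follows from Theorem \ref{upper}. For the second, take $f$ from Theorem \ref{lower}, and add $\varepsilon\sin t$ if $\int t^2f'^2dH=0$. The critical value is at most $3\varepsilon z_{\alpha/2}$. By Theorem \ref{upper}, $X_n(\sin)$ has a centered Gaussian limit with variance at most $2$. It remains to take $\varepsilon$ small compared with $\inf_{\mathbb N_0}\delta_n$.
\end{proof}

\section{Proof of main theorems}\label{proofs}

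We drop the index $n$ from matrices. We write $\|\cdot\|_2$ for the Frobenius norm, $\Im\bA=(\bA-\bA^*)/2i$, and $\E_k$ for expectation given $\by_1,\dots,\by_k$. We assume $\kappa\ge2$. Put
\[
\tau=p/n,\qquad\sigma=(1+\sqrt\tau)^2,\qquad \bS^0=n^{-1}\bX\bX^*=\sigma\bS_n,\qquad \eta=\Im z>0 .
\]
Let $F^0$ be the M-P law associated with $\bS^0$. It lives on $[0,\sigma]$, has mean at most $1$, and satisfies $\tau F^0((0,\infty))\le\min(\tau,1)$. Define
\[
\beta=1-\tau\int\frac{\lambda\,dF^0(\lambda)}{\lambda-z},\qquad v=-\Im\beta>0,\qquad \bM=(\beta\bSig-z)^{-1},\qquad \bG=(\bS^0-z)^{-1}.
\]
The M-P equation \cite{Sil,BS10} says that $p\int(\lambda-z)^{-1}dF^0=\tr\bM$, whence $\beta\tr\bSig\bM=n(1-\beta)$. Taking imaginary parts in $1/\beta-1=n^{-1}\tr\bSig\bM$ gives
\begin{equation}\label{ward}
v=\frac{|\beta|^2}{n}\Im\tr\bSig\bM\ge(\eta+v)\frac{|\beta|^2}n\|\bSig\bM\|_2^2 .
\end{equation}
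By Cauchy--Schwarz, $|1-\beta|\le\sqrt\tau$, so $v\le|\beta|\le\sqrt\sigma$. The central object is
\[
\cD(z)=\eta\tr(\bG-\bM).
\]

\subsection{Estimates of the Stieltjes transform}\label{est}

This subsection uses only $0<\|\bSig\|\le1$ and the assumptions on the entries in Theorem \ref{upper}. We proceed in three steps.
\begin{itemize}
\item \textbf{Step 1:} We split $\cD$ into a martingale and a remainder.
\item \textbf{Step 2:} We control both up to a stopping time.
\item \textbf{Step 3:} We remove the stopping by a variance bound.
\end{itemize}

\paragraph{Step 1: Decomposition.} Fix $z$ and set
\[
\bA_k=\frac1n\sum_{j\le k}\bx_j\bx_j^*+\Big(1-\frac kn\Big)\beta\bSig-z,\qquad
\hA_k=\bA_k-\frac1n\bx_k\bx_k^*=\bA_{k-1}-\frac\beta n\bSig .
\]
Then $\bA_0^{-1}=\bM$ and $\bA_n^{-1}=\bG$. Introduce the deterministic quantities
\[
\eta_k=\eta+\Big(1-\frac kn\Big)v,\quad a_k=\frac v{n\eta_k},\quad\rho_k=\frac{|\beta|}{n\eta_k},\quad\ell=\sum_{k=1}^na_k,\quad\gamma=\sum_{k=1}^n\rho_k^2,\quad N=\frac{n\eta(\eta+v)}\sigma .
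\]
Note that $a_k\le\rho_k$, $1+a_k=\eta_{k-1}/\eta_k$ and $\ell\le v/\eta$. If $N\ge2$, then $v\le n\eta$, since otherwise $n\eta(\eta+v)<2v^2\le2\sigma$. In that case $a_k\le1$, and telescoping $\log(1+a_k)$ and $1/\eta_k$ gives
\begin{equation}\label{par}
\ell\le2\log(1+v/\eta),\qquad\gamma\le2/N\qquad(N\ge2).
\end{equation}

Let $\bR_k=\bGa^*\hA_k^{-1}\bGa$, $\bT_k=\beta\bR_k/n$ and $\xi_k=\beta-1+\by_k^*\bT_k\by_k$. Put
\begin{gather*}
Z_k=\eta_k\tr\bSig(\bA_k^{-1}-\bM),\qquad \widehat Z_k=\eta_k\tr\bSig(\hA_k^{-1}-\bM),\qquad e_k=\E_{k-1}\xi_k=\frac{\beta\widehat Z_k}{n\eta_k},\\
q_k=\frac{|\beta|^2}{n^2\eta_k}\Im\tr\bR_k=a_k+\rho_k^2\Im\widehat Z_k,\qquad u_k=q_k+|e_k|^2 .
\end{gather*}
The second expression for $q_k$ follows from \eqref{ward}. The matrix $\bJ_k=-\Im\hA_k=\eta\bI+(1-k/n)v\bSig$ dominates $\eta\bI$ and $\eta_k\bSig$. With $\bP_1=\bJ_k^{1/2}(\hA_k^{-1})^*\bGa$ and $\bP_2=\bJ_k^{1/2}\hA_k^{-1}\bGa$, we have $\Im\bR_k=\bP_1^*\bP_1=\bP_2^*\bP_2\succeq\eta_k\bR_k^*\bR_k$. Hence $\|\bR_k\|\le1/\eta_k$, $\|\bT_k\|\le\rho_k$ and $\|\bT_k\|_2^2\le q_k$.

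Let $\bB$ be either $\eta_k\bSig$ or a deterministic matrix with $\|\bB\|\le\eta$. Define
\[
\bU_k=\frac\beta n\bGa^*\hA_k^{-1}\bB\hA_k^{-1}\bGa,\quad\chi_k=\by_k^*\bU_k\by_k-\tr\bU_k,\quad\zeta_k=\frac{\by_k^*\bU_k\by_k}{1+\xi_k},\quad\zeta_k^\circ=\zeta_k-\tr\bU_k .
\]
In both cases $\bU_k=\frac\beta n\bP_1^*\bB'\bP_2$ with $\|\bB'\|\le1$. Thus $|\bu^*\bU_k\bu|\le\frac{|\beta|}n\Im\bu^*\bR_k\bu$ for all vectors $\bu$, and H\"older's inequality gives $\|\bU_k\|_2\le\frac{|\beta|}n\|\Im\bR_k\|_2$. Since $1+\xi_k=\beta(1+\by_k^*\bR_k\by_k/n)$, we obtain
\begin{equation}\label{U}
|\zeta_k|\le1,\qquad\|\bU_k\|_2^2\le q_k,\qquad|\tr\bU_k|\le q_k/\rho_k\le v/|\beta|+\rho_k|\widehat Z_k| .
\end{equation}
The Woodbury and Sherman--Morrison formulas give
\begin{equation}\label{wood}
\tr\bB(\hA_k^{-1}-\bA_{k-1}^{-1})=\tr\bU_k(\bI+\bT_k)^{-1},\qquad\tr\bB(\bA_k^{-1}-\hA_k^{-1})=-\zeta_k .
\end{equation}
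Add these and use $\zeta_k^\circ=\chi_k-\xi_k\zeta_k$. With $\bV_k=(\tr\bU_k)\bT_k-\bU_k$, the result is
\begin{equation}\label{dec}
\begin{split}
d_k&:=\tr\bB(\bA_k^{-1}-\bA_{k-1}^{-1})=(\by_k^*\bV_k\by_k-\tr\bV_k)+r_k,\\
r_k&:=e_k\tr\bU_k+\xi_k\zeta_k^\circ-\tr\bU_k\bT_k(\bI+\bT_k)^{-1}.
\end{split}
\end{equation}
By Lemma \ref{quad} and \eqref{U},
\begin{equation}\label{mom}
\E_{k-1}|\xi_k|^2\le\kappa u_k,\qquad\E_{k-1}|\zeta_k^\circ|^2\le4\kappa u_k,\qquad|e_k\tr\bU_k|\le q_k|\widehat Z_k|\le a_k|\widehat Z_k|+|e_k|^2 .
\end{equation}
Also $d_k-\E_{k-1}d_k=\E_{k-1}\zeta_k-\zeta_k$, which has modulus at most $2$. If $\rho_k\le1/2$, it follows that
\begin{equation}\label{one}
|\E_{k-1}d_k|\le\E_{k-1}|r_k|\le a_k|\widehat Z_k|+Cu_k,\qquad\E_{k-1}|d_k-\E_{k-1}d_k|^2\le4\kappa u_k,
\end{equation}
and that the first quantity in \eqref{wood} has modulus at most $q_k/\rho_k+2q_k\le2q_k/\rho_k$. Taking $\bB=\eta\bI$ in \eqref{dec}, we write
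\[
\cD=\cL+\cR,\qquad\cL=\sum_k(\by_k^*\bV_k\by_k-\tr\bV_k),\qquad\cR=\sum_kr_k .
\]

\paragraph{Step 2: Stopping.} For $w\ge1$, let $\st$ be the first $k$ with $|Z_k|>w$, or $\infty$ if there is none. Put $I_k=I(k\le\st)$. The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{stop}
There is $c_0=c_0(\kappa)>0$ such that the following hold when $w^2\gamma\le c_0$.
\begin{enumerate}
\item[(i)] If $I_k=1$, then $|\widehat Z_k|\le|Z_{k-1}|+2q_k/\rho_k$, $|\widehat Z_k|\le6w$ and $u_k\le a_k+42w^2\rho_k^2$.
\item[(ii)] $\E I_k|Z_{k-1}|^2\le Cw\ell$, and $\PP(\st\le n)\le\min\{C\ell/w,\ e^{C(1+\ell)-w}\}$.
\item[(iii)] For $\|\bB\|\le\eta$, $\E\sum_kI_k|r_k|\le Cw\ell$ and $\E|\tr\bB(\bA_{k\wedge\st}^{-1}-\bM)|^2\le C(\ell+w^2\ell^2)$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Removing the stopping.} Let $\mathcal P(b)$ be the class of functions $\int\eta|\lambda-z|^{-2}d\mu(\lambda)$, with $\mu$ a positive measure of mass at most $b$. Its properties are listed in Lemma \ref{pois}. Note that $v\in\mathcal P(\tau)$. For a signed measure $\varpi$ on $\mathbb C^+$, put $[\varpi]=\sup_\lambda\int\eta|\lambda-z|^{-2}d|\varpi|(z)$.

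\begin{lemma}\label{key}
There is $\tilde v\in\mathcal P(3\tau)$ with $\tilde v\ge v$ such that $\vartheta=\tilde v/\eta$ has the following properties.
\begin{enumerate}
\item[(i)] $\Var\cD\le C\vartheta$. If $\tau\le\min(1,\eta)$, then also $\Var\cR\le C\vartheta$.
\item[(ii)] If $\tau\le1$ and $\varpi$ lives on $\{\eta\ge\tau\}$, then $\E|\int\Im\cL\,d\varpi|^2\le C\tau[\varpi]^2$.
\item[(iii)] There is $C_0=C_0(\kappa)$ such that $N\ge C_0\sqrt{1+v/\eta}$ implies $\E|\cD|\le C\sqrt\vartheta$. If in addition $\tau\le\min(1,\eta)$, then $\E|\cR|\le C\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bG_k$ be the resolvent with $\bx_k$ removed, and $\beta_k=(1+n^{-1}\tr\bSig\bG_k)^{-1}$. Repeat the bound on $\zeta_k^\circ$ with $\bG_k,\beta_k,\eta\bI,\eta$ in place of $\hA_k^{-1},\beta,\bJ_k,\eta_k$. Now $e_k=0$ and $q_k=\Im(1-\beta_k)/(n\eta)$. The Efron--Stein inequality gives $\Var\cD\le4\kappa v_1/\eta$, where $v_1=n^{-1}\sum_k\E\Im(1-\beta_k)$.

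If $\tau\le\min(1,\eta)$, then $|\beta|\le2$ and $|\tr\bU_k|\le2\tau/\eta\le2$. So $\|\bV_k\|_2^2\le9q_k$, and $\E|\cL|^2\le Cv_2/\eta$ with $v_2=n^{-2}\sum_k\E\Im\tr\bR_k$. The functions $1-\beta_k$ and $\bR_k$ are analytic in $z$, and Lemma \ref{pois} shows that $v_1,v_2\in\mathcal P(\tau)$. Take $\tilde v=v+v_1+v_2$.

(ii) For a unit vector $\bu$ and $\eta\ge\tau$,
\[
|\bu^*\bV_k\bu|\le\frac4n\big(\Im\bu^*\bR_k\bu+p^{-1}\Im\tr\bR_k\big),
\]
and the bracket belongs to $\mathcal P(2)$. Thus the Hermitian matrix $\int\Im\bV_k\,d\varpi$ has norm at most $8[\varpi]/n$. It depends only on $\by_1,\dots,\by_{k-1}$. Lemma \ref{quad} and the orthogonality of martingale differences give the claim.

(iii) Take $w=C_1(1+\ell)$, with $C_1$ so large that the bound $C\ell/w$ in Lemma \ref{stop} is at most $\frac12\min(1,\ell)$. By \eqref{par}, $w^2\gamma\le c_0$ when $C_0$ is large. Lemma \ref{stop} and \eqref{par} give
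\[
\E|\cD|I(\st>n)\le C(\sqrt\ell+w\ell)\le C\sqrt{v/\eta},\qquad\E|\cR|I(\st>n)\le Cw\ell\le Cv/\eta .
\]
Since $\PP(\st\le n)\le\frac12\min(1,\vartheta)$, part (i) and Lemma \ref{event} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\paragraph{Part (i).} Let $\lambda_i$ be the eigenvalues of $\bS^0$, and define
\[
W(z)=\sum_i\frac{\lambda_i\eta^2}{|\lambda_i-z|^2},\qquad W_0(z)=p\int\frac{\lambda\eta^2}{|\lambda-z|^2}dF^0=n\eta v .
\]
Then $W-W_0=\Im(z\cD)$. Both $W$ and $W_0$ are nonnegative and increase with $\eta$. We claim that, for all $z\in\mathbb C^+$,
\begin{equation}\label{W}
\E|W-W_0|\le C\big(|z|\sqrt\vartheta+\sqrt\tau+\sigma\sqrt{v/\eta}\big).
\end{equation}
Where $N\ge C_0\sqrt{1+v/\eta}$, this follows from Lemma \ref{key}. Otherwise move vertically upwards to a point $z_*$ where equality holds, and mark values there by a star. Then
\begin{equation}\label{mono}
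\E|W-W_0|(z)\le\E W(z_*)+W_0(z_*)\le2W_0(z_*)+|z_*|\,\E|\cD(z_*)| .
\end{equation}
Here $W_0(z_*)=\sigma N_*v_*/(\eta_*+v_*)\le C_0\sigma\sqrt{v_*/\eta_*}\le C_0\sigma\sqrt{v/\eta}$. Moreover $|z_*|\le|z|+\eta_*$ and $\vartheta_*\le\min(\vartheta,3\tau/\eta_*^2)$. This proves \eqref{W}.

Now put $z=\sigma\omega$ with $\omega=x+iy$, and
\[
\Theta(\omega)=\frac{\sigma^2}\tau\Big(\vartheta+\frac v{\eta|\omega|}\Big)+\frac1{|\omega|^2}.
\]
By \eqref{W}, $\tau^{-1/2}\E|W-W_0|\le C(|\omega|+|\omega|^{1/2})\sqrt\Theta$. From $\lambda\le|z|+|\lambda-z|$ and Cauchy--Schwarz,
\[
\int\frac v{|z|}\,d\Re z\le2\pi\tau F^0((0,\infty))\le\frac{8\pi\tau}\sigma .
\]
Together with $\tilde v\in\mathcal P(3\tau)$, this gives $\int\Theta\,dx\le C/y$. By Lemma \ref{repr},
\begin{equation}\label{XW}
X_n(f)=\tau^{-1/2}\iint g_1(\omega)(W-W_0)(\sigma\omega)\,dx\,dy,\qquad|g_1(\omega)|\le\frac{C\|f\|_s\,y^{s-2}}{|\omega|(1+|\omega|)^s}.
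\end{equation}
After Cauchy--Schwarz in $x$, the expected supremum is at most
\[
C\int_0^1y^{s-5/2}\sqrt{\log(2/y)}\,dy+C\int_1^\infty y^{-2}dy ,
\]
which is finite for $s>3/2$.

\paragraph{Part (ii).} Now $\sigma\le4$, and Lemma \ref{repr} gives $X_n(f)=\sigma\tau^{-1/2}\iint g_0(\omega)\Im\cD(\sigma\omega)\,dx\,dy$. Let $y_0=\sqrt{C_0/n}$. Since $\int|\Im\cD(\sigma\omega)|dx\le2\pi py$, the region $y<y_0$ contributes at most $C\|f\|_s\tau^{-1/2}py_0^s$.

For $y\ge y_0$ all the conditions of Lemma \ref{key}(iii) hold. Thus $\cR$ contributes, in $L^1$, at most
\[
C\|f\|_s\tau^{-1/2}\int_{y_0}^\infty y^{s-2}\frac\tau y\,dy\le C\|f\|_s\sqrt\tau\,y_0^{s-2}.
\]
Both of these bounds are of order $\|f\|_s(p/n^{s-1})^{1/2}$. By Lemma \ref{key}(ii), $\cL$ contributes at most $C\int_0^\infty\sup_x|g_0|\,dy\le C\|f\|_{s'}$.

\paragraph{Part (iii).} In either case, (i) or (ii) provides $s'<s$ such that
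\begin{equation}\label{equi}
\limsup_n\E|X_n(g)|\le C_L\|g\|_{s'}\qquad\text{for all $L$ and all }g\in C_L^s .
\end{equation}
Fix $f\in C^s$ and $\varepsilon>0$. By Lemma \ref{lat}, there is $L\geq1$ with $\PP(\|\bS_n\|>L)\le\varepsilon$ for all $n$. Let $\psi$ be a smooth compactly supported function equal to $1$ on $[0,L]$. Because $s'<s$, a polynomial $P$ can make $\|\psi(f-P)\|_{s'}$ arbitrarily small. By \eqref{equi} we may then arrange that
\[
\limsup_n\PP\big(|X_n(f)-X_n(P)|>\varepsilon\big)\le2\varepsilon .
\]
As $\varepsilon\to0$, the Gaussian limits of $X_n(P)$ form a Cauchy family in the L\'evy metric, and $X_n(f)$ converges in law to their limit. That limit is Gaussian, with the limiting mean and variance. The variance formula persists because $P'\to f'$ uniformly on $[0,1]$. \qed

\subsection{Proof of Theorem \ref{lower}}

We first describe the test functions. A \emph{comb of width $h$} is a finite family of points $z_j$ with $h/2\le\Im z_j\le h$, whose real parts are at least $h$ apart. It satisfies $[\sum_j\delta_{z_j}]\le C/h$. A \emph{comb function} is
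\begin{equation}\label{comb}
f_n(t)=h^s\sum_jc_j\frac{(\Im z_j)^2}{|\sigma t-z_j|^2},\quad|c_j|\le2,\qquad\text{so that}\quad X_n(f_n)=\frac{\sigma h^s}{\sqrt\tau}\sum_jc_j\Im\cD(z_j).
\end{equation}
Lemma \ref{hump} will merge a sequence of comb functions into one fixed function.

Let $\Phi(\omega)=\omega-\frac\omega n\tr\bSig(\bSig-\omega)^{-1}$. For $z\in\mathbb C^+$, the only solution of $\Phi(\omega)=z$ in $\mathbb C^+$ is $\omega=z/\beta$ \cite{Sil,BS10}, and then $\bM=\beta^{-1}(\bSig-\omega)^{-1}$. Moreover,
\[
\Phi(\omega)-\Phi(\omega')=(\omega-\omega')\big(1-n^{-1}\tr\bSig^2(\bSig-\omega)^{-1}(\bSig-\omega')^{-1}\big).
\]
Suppose that $\omega_j=t_j+ih$, that the $t_j$ are at least $4h$ apart, and that $\phi_j=n^{-1}\|\bSig(\bSig-\omega_j)^{-1}\|_2^2\le1/2$. Then the points $z_j=\Phi(\omega_j)$ form a comb, with $\Im z_j=h(1-\phi_j)$.

\paragraph{Step 1: The population and the second array.} Fix a large constant $A$ and put
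\[
h=A\max(\tau,n^{-1/2}),\qquad K=\min\big(p,\lfloor1/(8h)\rfloor\big),\qquad m=\lfloor p/K\rfloor,\qquad\theta=\frac m{nh^2}.
\]
Then $h\to0$ and $K\to\infty$. For large $n$ we have $A^{-2}\le\theta\le16/A$ and $\tau/2\le K\theta h^2\le\tau$. Below, constants $C$ do not depend on $A$, and $o(1)$ refers to $n\to\infty$ with $A$ fixed, uniformly in $j$ and $k$. In particular, $o(1)$ terms are eventually smaller than any fixed power of $\theta$.

Let $\bSig$ be diagonal, with the eigenvalues $t_j=1-4hj$, $0\le j<K$, each of multiplicity $m$. The remaining eigenvalues, fewer than $K$ in number, are zero. Take $\bGa=\bSig^{1/2}$. With $\omega_j=t_j+ih$,
\begin{equation}\label{sums}
\|(\bSig-\omega_j)^{-1}\|_2^2\le Cn\theta,\qquad n^{-1}\tr|\bSig(\bSig-\omega_j)^{-1}|\le C\theta h\log K=o(1).
\end{equation}
So the points $z_j=\Phi(\omega_j)$ form a comb. At each of them $\beta=1+o(1)$, $v\le C\theta h$ and $\eta=h(1-O(\theta))\geq\tau$.

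Put $b=\sqrt{pn}\,K^{-1/4}$. For large $n$, let the entries of $\bY'$ be i.i.d.\ and symmetric, with
\[
\PP(y^2=1+b)=\frac2{b^2+2},\qquad\PP(y^2=1-2/b)=\frac{b^2}{b^2+2}.
\]
Then $\E y^2=1$, $\E y^4=3$ and $y^2=o(\sqrt{pn})$, so (A) holds. We also have $\E|y^2-1|\le4/b$.

\paragraph{Step 2: Freezing the coefficients.} Fix $z=z_j$ and either array. We have $a_k+\rho_k^2\le C\theta/n$, so Lemma \ref{stop} applies with $w=\theta^{-1/4}$. If $I_k=1$, then $u_k\le C/n$, and $q_k/\rho_k=o(1)$ by \eqref{U}. The lemma therefore yields
\begin{equation}\label{small}
\E I_k|\widehat Z_k|^2\le C\theta^{3/4},\quad\E I_k|e_k|^2\le\frac{C\theta^{7/4}}n,\quad\E I_ku_k\le\frac{C\theta}n,\quad\PP(\st\le n)\le C\theta^{5/4}.
\end{equation}
We have $\eta\|\hA_k^{-1}\|_2^2\le\Im\tr\hA_k^{-1}$ and $\Im\tr\bM\le(\eta+v)\|\bM\|_2^2$. Expanding the square gives
\[
\|\hA_k^{-1}-\bM\|_2^2\le\frac v\eta\|\bM\|_2^2+\frac3{\eta^2}\big|\tr\bB_0(\hA_k^{-1}-\bM)\big|,\qquad\bB_0=-\frac\eta3(i\bI+2\eta\bM^*).
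\]
Since $\|\bB_0\|\le\eta$, Lemma \ref{stop}(iii) and \eqref{wood} show that $\E I_k|\tr\bB_0(\hA_k^{-1}-\bM)|\le C\sqrt\theta$. As $h^{-2}\le n\theta$, we get $\E I_k\|\hA_k^{-1}-\bM\|_2^2\le Cn\theta^{3/2}$.

From now on $\bB=\eta\bI$. Let $\bT_0=\beta\bSig\bM/n$ and $\bU_0=\beta\eta\bSig\bM^2/n$. These matrices are diagonal, and
\begin{equation}\label{freeze}
\|\bT_0\|_2^2+\|\bU_0\|_2^2\le\frac{C\theta}n,\qquad\E I_k\big(\|\bT_k-\bT_0\|_2^2+\|\bU_k-\bU_0\|_2^2\big)\le\frac{C\theta^{3/2}}n .
\end{equation}
Put $\xi_k^0=\by_k^*\bT_0\by_k-\tr\bT_0$, $\chi_k^0=\by_k^*\bU_0\by_k-\tr\bU_0$ and $\mu_j=n\tr\bU_0\bT_0$. By \eqref{dec},
\[
r_k-\xi_k^0\zeta_k^\circ+\frac{\mu_j}n=e_k\tr\bU_k+(\xi_k-\xi_k^0)\zeta_k^\circ-\tr(\bU_k\bT_k-\bU_0\bT_0)+\tr\bU_k\bT_k^2(\bI+\bT_k)^{-1}.
\]
Multiply by $nI_k$. By \eqref{mom}, \eqref{small} and \eqref{freeze}, the four terms on the right have $L^1$ norms $O(\theta^{11/8})$, $O(\theta^{5/4})$, $O(\theta^{5/4})$ and $o(1)$. Hence
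\begin{equation}\label{R}
\E\,I(\st>n)\Big|\cR+\mu_j-\sum_k\xi_k^0\zeta_k^\circ\Big|\le C\theta^{5/4}.
\end{equation}

\paragraph{Step 3: The two arrays have opposite biases.} Consider $\bY'$ first. If $I_k=1$, then $|\zeta_k^\circ|\le2$. Since $K\le\min(p,1/\tau)$, we have $nh\le A\sqrt{pn/K}$. By \eqref{sums},
\[
\sum_k\E I_k|\xi_k^0\zeta_k^\circ|\le\frac{Cn\theta h\log K}b\le CA\theta K^{-1/4}\log K=o(1).
\]

For Gaussian entries, write $\xi_k^0\zeta_k^\circ=\xi_k^0\chi_k^0+\xi_k^0(\chi_k-\chi_k^0)-\xi_k^0\xi_k\zeta_k$. The $L^4$ norms of $\xi_k^0$ and $\chi_k^0$ are at most $C\sqrt{\theta/n}$. On $I_k=1$, the second term has $L^1$ norm at most $C\theta^{5/4}/n$, by \eqref{freeze}. The third has $L^1$ norm $o(1/n)$. This follows from H\"older's inequality with exponents $4,2,4$, because $\E I_k|\zeta_k|^4\le\E I_k|\zeta_k|^2=o(1)$. The products $\xi_k^0\chi_k^0$ are independent, with mean $2\mu_j/n$ and variance $O(n^{-2})$.

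Let $\varsigma=1$ for the Gaussian array and $\varsigma=-1$ for $\bY'$. In both cases \eqref{R} gives $\E I(\st>n)|\cR-\varsigma\mu_j|\le C\theta^{5/4}$. Apply Lemmas \ref{event} and \ref{key}(i), and note that $\sum_j\vartheta(z_j)\le C\tau/h^2\le CK\theta$. We find
\begin{equation}\label{Rsum}
\sum_j\E|\cR(z_j)-\varsigma\mu_j|\le CK\theta^{5/4}+C\theta^{5/8}\sum_j\sqrt{\vartheta(z_j)}\le CK\theta^{9/8}.
\end{equation}

\paragraph{Step 4: Completing the proof.} We have
\[
\mu_j=\frac{\eta\theta}{\beta h}\sum_l\frac{h^3t_l^2}{(t_l-\omega_j)^3}.
\]
The term $l=j$ equals $-it_j^2$, and $t_j^2\ge1/4$. The other terms total at most $2\sum_{l\ge1}(4l)^{-3}<1/16$ in modulus. So $-\Im\mu_j\ge\theta/8$ for large $A$ and $n$. Let $f_n$ be the comb function with all $c_j=-1$, and put
\[
D_n=-\frac{\sigma h^s}{\sqrt\tau}\sum_j\Im\mu_j\ge\frac{\sigma h^sK\theta}{8\sqrt\tau}\ge\frac{\sqrt\tau\,h^{s-2}}{16}=\frac{A^{s-2}\delta_n}{16}.
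\]
By \eqref{Rsum} and Lemma \ref{key}(ii),
\[
\E|X_n(f_n)-\varsigma D_n|\le C\theta^{1/8}D_n+Ch^{s-1}
\]
for either array. Fix $A$ so that $C\theta^{1/8}\le1/50$. Since $\inf_{\mathbb N_0}D_n>0$ for large $n$, Lemma \ref{hump} gives $f\in C^s$, with $\|f'\|_\infty$ as small as we wish, such that $\E|X_n(f)-\varsigma D_n|\le D_n/20$ for both arrays and infinitely many $n\in\mathbb N_0$. By Markov's inequality, $\PP(\varsigma X_n(f)\ge D_n/2)\ge0.9$. Now multiply $f$ by $32A^{2-s}$.

Finally, pass to a subsequence on which $H_n$ converges. Its limit $H$ gives mass at least $1/2$ to $[1/2,1]$. For all other $n$, take any diagonal $\bGa_n$ of norm one with $H_n\to H$. Then (B) holds. \qed

\subsection{Proof of Theorem \ref{complex}}

We may assume $p\le n$. The gradient of $X_n(f)$ with respect to $\bY$ has norm at most $2\|f'\|_\infty\|\bY\|_2/\sqrt{pn}$. The Gaussian Poincar\'e inequality gives
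\begin{equation}\label{poin}
\Var X_n(f)\le C\|f'\|_\infty^2 ,
\end{equation}
so only the mean needs to be studied.

\paragraph{Part (i).} The case $p=o(n^{s-1})$ is in Theorem \ref{upper}. For the other case we prove
\begin{equation}\label{bias}
|\E X_n(f)|\le C\|f\|_s(n^{2-s}/p)^{1/2}\log^5n\qquad(f\in C_L^s).
\end{equation}
With \eqref{poin} this gives \eqref{equi}, and the CLT follows as before.

Take $w=C_2\log n$ and suppose that $N\ge C_3\log^2n$. By \eqref{par}, $\ell\le2\log(1+n)$. For large $C_2$, and then large $C_3$, Lemma \ref{stop} applies and $\PP(\st\le n)\le n^{-2}$. For $\|\bB\|\le\eta$ we always have $|\tr\bB(\bG-\bM)|\le2p$. Hence
\begin{equation}\label{L2}
\E|\tr\bB(\bG-\bM)|^2\le C\log^4n .
\end{equation}
Complex Gaussian integration by parts, used as in \cite{HT}, gives $\E\bS^0\bG=\bSig\,\E[(1-n^{-1}\tr\bS^0\bG)\bG]$. Here $\bS^0\bG=\bI+z\bG$ and $1-n^{-1}\tr\bS^0\bG=\beta-z\cD/(n\eta)$. Therefore $\E\bG-\bM=\frac z{n\eta}\bM\bSig\,\E[\cD\bG]$. Taking traces and using $z\bM=\beta\bSig\bM-\bI$, we obtain
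\[
\Big(1-\frac{\beta^2}n\tr\bSig^2\bM^2\Big)\E\cD=\frac{\beta z}n\,\E\big[\cD\tr\bSig\bM(\bG-\bM)\big].
\]
By \eqref{ward}, the factor on the left has modulus at least $\eta/(\eta+v)$. Also $\|\bSig\bM\|\le1/(\eta+v)$. With \eqref{L2}, this gives $|\E\cD|\le C\min\{\log^2n,\ |z|\log^4n/(n\eta^2)\}$.

If $N<C_3\log^2n$, then $n\eta^2\le C\log^2n$. In this case apply \eqref{mono} at a point where $N_*=C_3\log^2n$, which gives $\E|W-W_0|\le C(1+|z|)\log^2n$. Thus, for every $z$,
\[
|\E W-W_0|\le C(1+|z|)\min\Big\{1,\frac{1+|z|}{n\eta^2}\Big\}\log^4n .
\]
Insert this in \eqref{XW} and use polar coordinates. For $c>0$,
\[
\int_0^\pi(\sin\varphi)^{s-2}\min(1,c/\sin^2\varphi)\,d\varphi\le C\min(1,c)^{(s-1)/2}.
\]
Therefore $\sqrt\tau\,|\E X_n(f)|$ is at most
\[
C\|f\|_s\log^4n\int_0^\infty\frac{r^{s-2}}{(1+r)^{s-1}}\min\Big(1,\frac{1+r}{nr^2}\Big)^{(s-1)/2}dr\le C\|f\|_s\,n^{(1-s)/2}\log^5n ,
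\]
which is \eqref{bias}.

\paragraph{Part (ii).} Let $A$ and $B\ge4$ be large constants, and put $h=A/\sqrt n$ and $K=\min(p,\lfloor1/(2Bh)\rfloor)$. Let $\bSig=\bGa^2$ be diagonal, with the simple eigenvalues $t_j=1-jBh$, $0\le j<K$, and all other eigenvalues equal to $1/4$. In this proof, $\epsilon$ denotes quantities that tend to zero, uniformly in $j$, when $n\to\infty$ and then $B\to\infty$, with $A$ fixed. We write $\epsilon_P$ when the convergence is in probability.

Fix $j$. A tilde marks the model with the coordinate of $t_j$ deleted. On the disc $|\omega-t_j|\le h$,
\begin{equation}\label{far}
h^2\|(\widetilde\bSig-\omega)^{-1}\|_2^2\le CB^{-2}+CA^2\tau=\epsilon .
\end{equation}
So on this disc $\widetilde\Phi'(\omega)=1+\epsilon$, and by Cauchy--Schwarz $\widetilde\Phi(\omega)/\omega=1+\epsilon$. Put
\[
\alpha=t_j^2/A^2,\qquad z_j=\Phi(t_j+ih),\qquad\tilde z=\widetilde\Phi\big(t_j+i(1-\alpha)h\big).
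\]
Since $\phi_j=\alpha+\epsilon$, the $z_j$ form a comb. Also $z_j=\widetilde\Phi(t_j+ih)-i\alpha h+t_j/n$. Hence both $z_j$ and $\tilde z$ equal $\widetilde\Phi(t_j)+i(1-\alpha)h+\epsilon h$, where $\widetilde\Phi(t_j)$ is real.

At $z_j$ we have $\beta=1+\epsilon$ and $v\le h$. The eigenvalue $t_j$ contributes $\Re(1/\beta)$ to $h\Im\tr\bM$. The others contribute $\epsilon$, by \eqref{far} and $\Im\bM=(\eta+v\bSig)\bM\bM^*$. Thus
\begin{equation}\label{det}
h\Im\tr\bM(z_j)=1+\epsilon .
\end{equation}

For the reduced model at $\tilde z$, the same computation gives $\tilde\beta=1+\epsilon$, $\ell\le-\Im\tilde\beta/\Im\tilde z=\epsilon$ and $h\Im\tr\widetilde\bM=\epsilon$. Moreover $\gamma\le C/A^2$. Lemma \ref{stop} with $w=1$ shows that $\widetilde\cD=\epsilon_P$. Let $\bP=n^{-1}\widetilde\bX^*\widetilde\bG\widetilde\bX$. Then
\[
\tr\bP=n(1-\tilde\beta)+\tilde z\widetilde\cD/\Im\tilde z=n(1-\tilde\beta)+\sqrt n\,\epsilon_P,\qquad
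\|\bP\|_2^2\le2p+2|\tilde z|^2\frac{\Im\tr\widetilde\bG}{\Im\tilde z}=n\epsilon_P .
\]
Let $\mathbf r$ be the deleted row of $\bY$; it is independent of $\bP$. Recall that $\tilde z=\tilde\beta(t_j+i(1-\alpha)h)$. The Schur complement formula and Lemma \ref{quad} give
\[
\frac1{hG_{jj}(\tilde z)}=\frac{t_jn^{-1}\mathbf r(\bI-\bP)\mathbf r^*-\tilde z}h=\sqrt\alpha\,\frac{\|\mathbf r\|^2-n}{\sqrt n}-i(1-\alpha)+\epsilon_P .
\]
The fraction on the right converges in law to $\mathcal Z\sim N(0,1)$. The variable $hG_{jj}$ is bounded, and it changes by $\epsilon$ between $\tilde z$ and $z_j$. Since all diagonal entries of $\Im\bG$ are positive,
\[
h\,\E\Im\tr\bG(z_j)\ge\E\frac{1-\alpha}{\alpha\mathcal Z^2+(1-\alpha)^2}+\epsilon
=\frac1{1-\alpha}-\frac\alpha{(1-\alpha)^3}+3\alpha^2+O(\alpha^3)+\epsilon .
\]
The right side equals $1+\alpha^2+O(\alpha^3)+\epsilon$. Fix $A$ large and then $B$ large. By \eqref{det}, $h\,\E\Im\tr(\bG-\bM)(z_j)\ge1/(32A^4)$ for all $j$ and all large $n$.

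Let $f_n$ be the comb function with $c_j=h/\Im z_j$. Then
\[
D_n:=\E X_n(f_n)\ge\frac{h^sK}{32A^4\sqrt\tau}\ge c\,\tilde\delta_n
\]
for some $c>0$, and $\E|X_n(f_n)-D_n|\le Ch^{s-1}$ by \eqref{poin}. We conclude with Lemma \ref{hump}, exactly as in Step 4 above. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Quadratic forms]\label{quad}
If $\by$ has independent standardized entries with fourth moments at most $\kappa$, where $\kappa\ge2$, then $\E|\by^*\bA\by-\tr\bA|^2\le\kappa\|\bA\|_2^2$.
\end{lemma}

This follows by expanding the square; the diagonal and off-diagonal parts are orthogonal.

\begin{lemma}[Lata{\l}a \cite{Lat}]\label{lat}
If the entries of $\bY$ are independent and standardized, with fourth moments at most $\kappa$, then $\E\|\bY\|\le C(\sqrt p+\sqrt n+(\kappa pn)^{1/4})$. In particular $\|\bS_n\|$ is tight.
\end{lemma}

\begin{lemma}[Nevanlinna representation]\label{pois}
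If $\varphi$ is analytic on $\mathbb C^+$, $\Im\varphi\ge0$ and $\limsup_{y\to\infty}y|\varphi(iy)|\le b$, then $\Im\varphi\in\mathcal P(b)$. Every $g\in\mathcal P(b)$ satisfies $\int g\,d\Re z\le\pi b$, $g\le b/\eta$ and $\int g\,d|\varpi|\le b[\varpi]$, and $g/\eta$ decreases in $\eta$.
\end{lemma}

\begin{lemma}[Exceptional events]\label{event}
If $\PP(\Omega^c)\le1/2$, then $\E|X|\le2\E|X|I(\Omega)+2\sqrt{\PP(\Omega^c)\Var X}$.
\end{lemma}

Indeed, $\E|X|I(\Omega^c)\le\sqrt{\PP(\Omega^c)\Var X}+\PP(\Omega^c)\E|X|$. The last two lemmas are proved in Appendix \ref{appB}. They are versions of Calder\'on's reproducing formula and of the gliding hump argument.

\begin{lemma}[Representation]\label{repr}
For $f\in C_L^s$ there are real functions $g_0,g_1$ of $\omega=x+iy\in\mathbb C^+$, not depending on $s$, such that
\[
f(t)=\iint\frac{g_0(\omega)\,y^2}{|t-\omega|^2}dx\,dy,\qquad f(t)-f(0)=\iint\frac{g_1(\omega)\,ty^2}{|t-\omega|^2}dx\,dy,
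\]
and $|g_0|+|\omega g_1|\le C\|f\|_s\,y^{s-2}(1+|\omega|)^{-s}$.
\end{lemma}

\begin{lemma}[Condensation]\label{hump}
Let $p/n\to0$. For $n$ in an infinite set, let $\bGa_n$ and a comb function $f_n$ of width $h_n\to0$ be given. For each $\varepsilon>0$ there are $f\in C^s$ with $\|f'\|_\infty\le\varepsilon$ and an infinite subset on which $\E|X_n(f)-X_n(f_n)|\le\varepsilon$. This holds simultaneously for all arrays of independent standardized entries with fourth moments at most $\kappa$.
\end{lemma}

\section{Concluding discussion}

When $p/n\to0$, the limit law of an LSS involves one derivative of the test function, but reaching that limit for all populations can require half a derivative more. The exact amount depends on the growth of $p$. For Gaussian data it also depends on whether the entries are real or complex. At and below the threshold of Theorem \ref{lower}, the first four moments no longer determine a valid centering.

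Three limitations should be noted. We do not claim that $3/2$ is optimal within the comparable or the large $p$ scenario taken alone. Theorem \ref{complex} leaves a logarithmic gap at $p\approx n^{2-s}$. Finally, the law of the second array in Theorem \ref{lower} changes with $n$, as (A) permits; the Gaussian counterexamples do not use this freedom.

\appendix

\section{Details in the proof of Lemma \ref{stop}}\label{appA}

We have $\rho_k\le\sqrt{c_0}/w\le1/4$. Use $\bB=\eta_k\bSig$ in \eqref{wood} and \eqref{dec}. This gives
\begin{equation}\label{Z}
Z_k=\frac{Z_{k-1}}{1+a_k}+d_k,\qquad\Big|\widehat Z_k-\frac{Z_{k-1}}{1+a_k}\Big|\le\frac{2q_k}{\rho_k}\le2+2\rho_k|\widehat Z_k| .
\end{equation}
If $I_k=1$, then $|Z_{k-1}|\le w$, so $|\widehat Z_k|\le2(w+2)\le6w$. Since
\begin{equation}\label{u}
u_k=a_k+\rho_k^2\big(\Im\widehat Z_k+|\widehat Z_k|^2\big),
\end{equation}
part (i) follows. For small $c_0$ we get $I_ku_k\le1/32$ and $\sum_kI_ku_k\le\ell+1$.

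By \eqref{one}, \eqref{Z} and $a_k\le\rho_k$, we have $|\E_{k-1}d_k|\le\frac{a_k}{1+a_k}|Z_{k-1}|+Cu_k$. The contraction in \eqref{Z} offsets the first term exactly:
\begin{equation}\label{drift}
|\E_{k-1}Z_k|\le|Z_{k-1}|+Cu_k,\qquad|\E_{k-1}Z_k-Z_{k-1}|\le2a_k|Z_{k-1}|+Cu_k .
\end{equation}
Thus $\E_{k-1}|Z_k|^2\le|Z_{k-1}|^2+Cwu_k$ when $I_k=1$. Put $Q=\E\sum_kI_ku_k$. Since $Z_0=0$, summation gives
\begin{equation}\label{Q}
\E|Z_{k\wedge\st}|^2\le CwQ,\qquad|\E Z_{k\wedge\st}|\le2w\ell+CQ .
\end{equation}
Now $I_kZ_{k-1}=Z_{(k-1)\wedge\st}-I(\st<k)Z_\st$, and $I(\st<k)|Z_\st|\le|Z_{(k-1)\wedge\st}|^2/w$. Hence $|\E I_kZ_{k-1}|\le2w\ell+CQ$. By \eqref{Z} and \eqref{u},
\[
u_k\le a_k+\rho_k^2\Big(\frac{\Im Z_{k-1}}{1+a_k}+2|Z_{k-1}|^2\Big)+2\rho_kq_k+8q_k^2 .
\]
If $I_k=1$ and $c_0$ is small, the last two terms total at most $u_k/2$. Multiply by $I_k$, take expectations and sum:
\[
Q/2\le\ell+\gamma(2w\ell+CwQ).
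\]
As $w\gamma\le c_0$, this gives $Q\le C\ell$. Then \eqref{Q} and Chebyshev's inequality prove (ii), except for the exponential bound.

For that bound, note that the Hessian of $Z\mapsto\cosh|Z|$ on $\mathbb R^2$ has norm $\cosh|Z|$. The centered increment $Z_k-\E_{k-1}Z_k$ is bounded by $2$ and has conditional variance at most $4\kappa u_k$. Taylor's formula and \eqref{drift} give $\E_{k-1}\cosh|Z_k|\le e^{Cu_k}\cosh|Z_{k-1}|$. By (i), $\E\cosh|Z_{n\wedge\st}|\le e^{C(1+\ell)}$, and Markov's inequality completes (ii).

For (iii), \eqref{one} gives $I_k\E_{k-1}|r_k|\le6wa_k+CI_ku_k$, which proves the first bound. The sum $\sum_{j\le k}I_jd_j$ has a martingale part of variance at most $CQ$. Its predictable part is at most $6w\ell+C\sum_jI_ju_j$ in modulus, and $\E(\sum_jI_ju_j)^2\le(\ell+1)Q$. This proves the second bound. \qed

\section{Proofs of Lemmas \ref{repr} and \ref{hump}}\label{appB}

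\begin{proof}[Proof of Lemma \ref{repr}]
Assume $\|f\|_s\le1$, and let $\Psi_0(\omega)=(\pi i)^{-1}\int f(t)(t-\omega)^{-1}dt$. Affine functions integrate to zero against $(t-\omega)^{-3}$. Subtracting the tangent line of $f$ at $x$ therefore gives $|\Psi_0''|\le Cy^{s-2}$. For $|\omega|\ge2L$ and $k\le2$ we have $|\Psi_0^{(k)}|\le C|\omega|^{-1-k}$. So $\Psi_0$ and $\Psi_0'$ are bounded and continuous up to $\mathbb R$, where $\Re\Psi_0=f$.

Put $\Psi_1(\omega)=(\Psi_0(\omega)-\Psi_0(0))/\omega=\int_0^1\Psi_0'(r\omega)dr$. On $\mathbb R$ its real part is $(f(t)-f(0))/t$. We have $|\Psi_1'|\le Cy^{s-2}$ and $\omega\Psi_1''=\Psi_0''-2\Psi_1'$. Also $|\Psi_1''|\le C|\omega|^{-3}$ for $|\omega|\ge2L$. For $j=0,1$, two integrations by parts and Poisson's formula give
\[
\Re\Psi_j(t)=-4\int_0^\infty y\,\Re\Psi_j''(t+2iy)\,dy=-\frac4\pi\iint\Re\Psi_j''(\omega)\frac{y^2}{|t-\omega|^2}dx\,dy .
\]
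Take $g_j=-\frac4\pi\Re\Psi_j''$. The integrals converge absolutely, with bounds uniform in $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hump}]
Discard finitely many $n$, so that $\sigma=\sigma_n\le4$. The separation of a comb gives $\|f_n^{(k)}\|_\infty\le Ch_n^{s-k}$ for $k=0,1,2$.

Fix $l$. Then $X_n(f_l)$ has the form in \eqref{comb}, with the points of the $l$th comb multiplied by $\sigma_n/\sigma_l$. For large $n$, Lemma \ref{key}(iii) applies at these points, so $\cR$ contributes at most $C_l\sqrt\tau$ in $L^1$. By Lemma \ref{key}(ii), $\cL$ contributes at most $Ch_l^{s-1}$. Hence $\E|X_n(f_l)|\le Ch_l^{s-1}$ for all large $n$, uniformly over the arrays. We also have the trivial bound $|X_n(g)|\le8\sqrt{pn}\,\|g\|_\infty$.

Choose $n_1<n_2<\cdots$ recursively so that
\[
h_{n_{i+1}}\le\tfrac12h_{n_i},\qquad\sqrt{p_{n_i}n_i}\;h_{n_{i+1}}^s\le h_{n_1}^{s-1},\qquad\E|X_{n_{i+1}}(f_{n_l})|\le Ch_{n_l}^{s-1}\quad(l\le i),
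\]
and put $f=\sum_if_{n_i}$. Then
\[
|f'(t)-f'(t')|\le C\sum_i\min\big(h_{n_i}^{s-1},\,|t-t'|h_{n_i}^{s-2}\big)\le C|t-t'|^{s-1},
\]
so $f\in C^s$. Both $\|f'\|_\infty$ and $\E|X_{n_i}(f-f_{n_i})|$ are at most $Ch_{n_1}^{s-1}$. This is below $\varepsilon$ if $n_1$ is large.
\end{proof}

\end{document}
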